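# Meta Optimization over k Preconditioners with Gradient Cost Logarithmic in k

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A meta algorithm that combines $k$ iterative optimizers normally pays for the gradients of all of them. We show that this is unnecessary when the base algorithms are preconditioned gradient methods and the objective is strongly convex. Suppose that one unknown member of a pool of $k$ positive definite preconditioners gives the smooth part of the objective condition number at most $\kappa$. We give a deterministic meta algorithm that reduces the optimality gap by a factor $\varepsilon$ with

$$O\big(\sqrt{\kappa}\,(\log(2\kappa)\log(2k)+\log(1/\varepsilon))\big)$$

evaluations of the function and its gradient. The bound does not depend on the dimension or on how far apart the preconditioners are. It counts evaluations only, not arithmetic. For large $\kappa$ and $\kappa\le k\le 2^{\kappa^{1/4}}$, we prove that deterministic methods need $\Omega(\sqrt\kappa\log k/\log\kappa)$ evaluations on some pools. Without strong convexity they can need $k-1$. The algorithm rests on a dimension-free median of positive definite matrices and on a probe direction chosen by solving a log-optimal portfolio problem.

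## 1. INTRODUCTION

The speed of a gradient method depends on the metric in which it takes its steps. There are usually many plausible metrics: coordinate scalings, block structures, factor models and curvature estimates from related problems. Which of them suits a given objective is rarely known in advance.

Das and Banerjee [6] asked whether a pool of iterative algorithms can be combined so as to do at least as well as its best member. Their meta algorithms adaptively average the iterates of $k$ base algorithms, and their regret is sublinear. However, every base algorithm has to be run. A pool of $k$ gradient methods therefore costs $k$ gradients per iteration, which is also the cost of running them separately and keeping the winner. In this paper we ask how many gradients are needed *in total* to match the best member of the pool.

We consider base algorithms that are specified by positive definite preconditioners. Suppose one of them yields condition number $\kappa$. With momentum, that algorithm needs $O(\sqrt\kappa\log(1/\varepsilon))$ gradients, and running the whole pool needs $k$ times as many. We prove the following.

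- **Upper bound (Theorem 1, Corollary 1).** An additive cost of $O(\sqrt\kappa\log(2\kappa)\log(2k))$ gradients suffices. For large pools, the problem is solved with fewer gradients than it would take to give each base algorithm one step. Known convex constraints and penalties are allowed.
- **Lower bound (Theorem 2).** For large $\kappa$ and $\kappa\le k\le2^{\kappa^{1/4}}$, deterministic methods need $\Omega(\sqrt\kappa\log k/\log\kappa)$ gradients. In this range the worst-case price of the pool is thus $\sqrt\kappa\log k$, up to a factor $O(\log\kappa)$ in either direction.
- **Strong convexity is needed (Theorem 3).** For objectives that are only convex and smooth, deterministic methods can need $k-1$ gradients where the best base algorithm needs a constant number.

Testing preconditioners one at a time is too slow, and a step in an averaged metric may expose only one bad member. Our algorithm instead runs in a *median* metric. Any evidence that the median is unsuitable refutes a third of the pool at once. A second run, along a suitably chosen direction, deals with members that lie far from the median.

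Several earlier methods learn a preconditioner. Kunstner et al. [11] match the unaccelerated rate of the best diagonal preconditioner up to a factor $\sqrt{2d}$ in dimension $d$. Gao et al. [8] match the unaccelerated rate asymptotically. Tyurin et al. [17] report an accelerated diagonal rate with an additive start-up term. For linear systems, DiPaolo and Gu [7] select from a finite list. Jambulapati et al. [10] recover the best nonnegative combination from a dictionary, with costs that scale as $\kappa^{1.5}$ or $\kappa^2$. Cutkosky [5] combines online learners by adding their iterates.

The closest work is [18]. It attains the accelerated rate of the best eligible geometry from one gradient per iteration, up to logarithmic and initialization terms, using online learning and an online-to-batch conversion. By Theorem 3, a deterministic guarantee that depends only on smoothness and distance to the optimum must carry a cost of order $k$ on some pools. We know of no earlier accelerated bound for general strongly convex objectives that is polylogarithmic in $k$ for every pool.

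We borrow several tools. Our median is the log-determinant mean of Chebbi and Moakher [3] and Sra [15], used here as a centerpoint. The idea of running an accelerated method until it converges or exhibits a violated inequality comes from Carmon et al. [2]. The weight analysis is that of weighted majority [12]. The lower bounds use resisting oracles and smoothed maxima in the manner of [13, 9].

Section 2 develops the meta algorithm, and Section 3 applies it to portfolio selection. Section 4 proves the lower bounds, and Section 5 concludes.

## 2. ONLINE META OPTIMIZATION

Consider the problem

$$\min_{x\in\mathbb R^d}\;F(x)=\phi(x)+R(x).\tag{1}$$

Here $\phi:\mathbb R^d\to\mathbb R$ is convex and differentiable, and $R$ is a known proper closed convex function, such as the indicator of a feasible set. We assume that the minimum $F^*$ is attained. A *call* at any $x\in\mathbb R^d$ returns $\phi(x)$ and $\nabla\phi(x)$, and we count only calls.

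Write $|\cdot|$ for the Euclidean norm, $\|v\|_A^2=v^TAv$, and

$$D(y,x)=\phi(y)-\phi(x)-\langle\nabla\phi(x),y-x\rangle .$$

For $\kappa\ge1$, a positive definite matrix $P$ is **$\kappa$-valid** if

$$\frac1{2\kappa}\|y-x\|^2_{P^{-1}}\le D(y,x)\le\frac12\|y-x\|^2_{P^{-1}}\qquad\text{for all }x,y.\tag{2}$$

Validity has two standard consequences [1, 14]. First, for all $x,y$,

$$\|\nabla\phi(y)-\nabla\phi(x)\|_P^2\le2D(y,x),\qquad\|y-x\|^2_{P^{-1}}\le2\kappa D(y,x).\tag{3}$$

Second, for every $y$ and every $\xi\in\partial F(y)$,

$$F(y)-F^*\le\frac\kappa2\|\xi\|_P^2.\tag{4}$$

The meta algorithm works in rounds. At the start of each round, base algorithm $h\in\{1,\dots,k\}$ proposes a positive definite matrix $P_h$. It may use any rule and any past information to do so. A fixed pool is the special case in which the proposals never change.

### 2.1 A Median of Preconditioners

Let $\pi$ be a probability distribution on the pool.

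**Lemma 1** *There is a positive definite $P$ such that the matrices $X_h=P^{-1/2}P_hP^{-1/2}$ satisfy, for every vector $u$,*

$$\pi\{h:\|u\|^2_{X_h}\ge|u|^2/3\}\ge\tfrac13,\qquad\pi\{h:\|u\|^2_{X_h^{-1}}\ge|u|^2/3\}\ge\tfrac13 .$$

PROOF. Consider the function

$$\sum_h\pi_h\Big[\log\det(P+P_h)-\tfrac12\log\det P\Big]$$

on the positive definite cone. Up to a constant, the $h$-th bracket equals $\sum_i\log(\lambda_i^{1/2}+\lambda_i^{-1/2})$, where the $\lambda_i$ are the eigenvalues of $P_h^{-1}P$. The sublevel sets are therefore compact, and a minimizer $P$ exists. Setting the gradient to zero gives

$$\sum_h\pi_h(I+X_h)^{-1}=\tfrac12I.\tag{5}$$

Let $|u|=1$. The positive numbers $t_h=u^T(I+X_h)^{-1}u$ have mean $1/2$. By Markov's inequality, $t_h\le3/4$ on a set of weight at least $1/3$. Jensen's inequality gives $t_h\ge1/(1+u^TX_hu)$, so $u^TX_hu\ge1/3$ on this set.

Since $(I+X_h^{-1})^{-1}=I-(I+X_h)^{-1}$, equation (5) also holds for the inverses. The same argument gives the second claim. □

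We call $P$ the *median*. Within a round, we change variables so that $P=I$. The proposals then become the matrices $X_h$, and the quantities in (2)–(4) are unchanged.

### 2.2 A Log-Optimal Probe

Lemma 1 is one-sided. Each $X_h$ may have arbitrarily large eigenvalues, in directions that differ from member to member. A gradient that is small in the median metric may then be large in the valid metric. The next lemma finds one vector $b$ that exposes most members, in a way that no much shorter vector can cancel.

**Lemma 2** *There are numbers $\tau_h>0$ and a vector $b$ with $|b|^2\le2$ such that*

*(a) $\pi\{h:\|b\|^2_{X_h}\ge\tau_h/2000\}\ge9/10$;*

*(b) for every vector $u$, $\ \pi\{h:\|u\|^2_{X_h}\le10\,\tau_h|u|^2\}\ge9/10$.*

PROOF. Let $\Sigma$ maximize $\sum_h\pi_h\log\operatorname{tr}(X_h\Sigma)$ over positive semidefinite matrices of trace one. Set $\tau_h=\operatorname{tr}(X_h\Sigma)$. For $|u|=1$, the derivative in the direction $uu^T-\Sigma$ is nonpositive, so

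$$\sum_h\pi_h\,\|u\|^2_{X_h}/\tau_h\le1.\tag{6}$$

Markov's inequality gives (b).

For (a), draw $b\sim N(0,\Sigma)$. The variable $Z_h=\|b\|^2_{X_h}/\tau_h$ is a convex combination of independent $\chi_1^2$ variables. If its coefficients are $\lambda_i$, then for $s>0$,

$$\mathbb Ee^{-sZ_h}=\prod_i(1+2s\lambda_i)^{-1/2}\le(1+2s)^{-1/2}.$$

Taking $s=1000$ gives $\Pr(Z_h<1/2000)\le\sqrt{e/2001}<0.04$. Since $\mathbb E|b|^2=1$,

$$\mathbb E\Big[10\,\pi\{h:Z_h<1/2000\}+|b|^2/2\Big]<1.$$

Fix any $b$ for which the bracket is at most one. □

When the $X_h$ are diagonal, $\Sigma$ can be taken to be the log-optimal portfolio of a market with $d$ assets and $k$ scenarios. Inequality (6) is then its Kuhn–Tucker condition [4].

### 2.3 Runs in the Median Metric

Set

$$\eta=2^{-25}\kappa^{-3},\qquad T=\big\lceil12\sqrt\kappa\,\ln(2^{34}\kappa^3)\big\rceil .$$

Let $\psi$ be $\phi$ minus a known linear function, and let $R'$ be either $R$ or $0$. The procedure $\mathrm{Run}(\psi,R',x)$ starts at $x$ and takes $T$ steps of the accelerated proximal gradient method on $\psi+R'$. It uses the constant momentum version, tuned for smoothness $12$ and strong convexity $1/(12\kappa)$. From the resulting point $v$ it computes and returns

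$$y=\operatorname{prox}_{R'/12}\big(v-\nabla\psi(v)/12\big),\qquad\xi=\nabla\psi(y)-\nabla\psi(v)+12(v-y).$$

A run makes $T+2$ calls, including calls at $x$, $v$ and $y$. By the definition of the proximal map, $\xi\in\partial(\psi+R')(y)$ always holds.

The median need not be valid, so we use only the following observable condition on the queried points.

**Lemma 3** *Suppose that every ordered pair $(p,q)$ of points queried in a run satisfies*

$$|\nabla\phi(p)-\nabla\phi(q)|^2\le6D(p,q),\qquad|p-q|^2\le6\kappa D(p,q).\tag{7}$$

*Then $|\xi|^2\le\eta\,\big[(\psi+R')(x)-(\psi+R')(y)\big]$.*

PROOF. We use the interpolation theorem of Taylor, Hendrickx and Glineur [16, Theorem 4]. Let $0\le\mu<L$. Finitely many values and gradients are matched by an $L$-smooth, $\mu$-strongly convex function if and only if every ordered pair satisfies

$$D(p,q)\ge\frac{|\Delta g|^2/L+\mu|p-q|^2-2(\mu/L)\langle\Delta g,p-q\rangle}{2(1-\mu/L)},$$

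where $\Delta g$ is the difference of the gradients at $p$ and $q$.

Take $L=12$ and $\mu=1/(12\kappa)$. Averaging the two inequalities in (7) gives $D(p,q)\ge|\Delta g|^2/L+\mu|p-q|^2$. Also $\langle\Delta g,p-q\rangle\ge0$ by convexity. The interpolation condition therefore holds. Linear terms do not affect it, so the run coincides with a run on some $12$-smooth, $\mu$-strongly convex function $\tilde\psi$.

Let $G=\tilde\psi+R'$, with minimizer $x^\circ$, and put $\Delta=G(x)-G(x^\circ)$ and $\gamma=1-1/(12\sqrt\kappa)$. The accelerated method satisfies [1, Theorem 10.42]

$$G(v)-G(x^\circ)\le\gamma^T\Big(\Delta+\frac\mu2|x-x^\circ|^2\Big)\le2\gamma^T\Delta .$$

The last proximal step gives $G(v)-G(y)\ge6|v-y|^2$, and smoothness gives $|\xi|\le24|v-y|$. Hence $|\xi|^2\le192\gamma^T\Delta$.

Also $G(x)-G(y)\ge(1-2\gamma^T)\Delta\ge\Delta/2$. Finally, $384\gamma^T\le\eta$, and $G$ agrees with $\psi+R'$ at $x$ and $y$. □

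### 2.4 The Meta Algorithm

---

**Algorithm 1** Median Metric Update (MMU)

1. Input $\kappa$ and $x_0\in\operatorname{dom}R$. Set $w_h=1/k$ for all $h$.
2. For $t=1,\dots,N$:
3. &emsp;Receive $P_1,\dots,P_k$ from the base algorithms. Set $\pi_h=w_h/\sum_jw_j$ and $x=x_{t-1}$.
4. &emsp;Compute the median (Lemma 1) and change variables to make it $I$. Compute $b$ (Lemma 2).
5. &emsp;*Descent:* $(y,\xi)=\mathrm{Run}(\phi,R,x)$.
6. &emsp;*Probe:* $(y',r)=\mathrm{Run}\big(\phi-\langle\nabla\phi(x)+b,\cdot\,\rangle,\,0,\,x\big)$.
7. &emsp;Call $h$ *refuted* if its proposal violates (3) on a pair of points queried in this round.
8. &emsp;Call $h$ *served* if $\kappa^2\|\xi\|^2_{X_h}\le F(x)-F(y)$.
9. &emsp;Halve $w_h$ for every $h$ that is refuted or served.
10. &emsp;Let $x_t$ be whichever of $x$ and $y$ has the smaller value of $F$.

---

A member is served when its own metric, if valid, certifies that the round made substantial progress. Both refuted and served members lose weight. The median therefore moves toward members that are still plausible and have not yet been helped.

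**Lemma 4** *In every round, the members that are refuted or served have $\pi$-weight at least $1/3$.*

PROOF. Suppose first that some pair queried in the round violates (7). Apply Lemma 1 to the difference of the gradients or the difference of the points, according to which inequality fails. Members of weight at least $1/3$ violate the corresponding inequality in (3), and so are refuted.

Now suppose that all pairs satisfy (7), so that Lemma 3 applies to both runs. Put $\delta=y'-x$. The probe decreases its own objective by $\langle b,\delta\rangle-D(y',x)$, and Lemma 3 shows that this amount is nonnegative. Using $|\delta|^2\le6\kappa D(y',x)$ and $|b|^2\le2$, we obtain

$$D(y',x)\le12\kappa,\qquad\langle b,\delta\rangle-D(y',x)\le3\kappa .$$

Hence $|r|^2\le3\kappa\eta\le10^{-7}$. Since the probe has $R'=0$, we also have

$$\nabla\phi(y')-\nabla\phi(x)=b+r .$$

Apply Lemma 2(a), and apply Lemma 2(b) to both $r$ and $\xi$. Members of weight at least $7/10$ satisfy all three inequalities

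$$\|b\|^2_{X_h}\ge\tau_h/2000,\qquad\|r\|^2_{X_h}\le10^{-6}\tau_h,\qquad\|\xi\|^2_{X_h}\le10\,\tau_h|\xi|^2 .$$

For such a member, $\|b+r\|_{X_h}\ge\sqrt{\tau_h}/50$. If it is not refuted, then (3) for the pair $(y',x)$ gives

$$\tau_h/2500\le2D(y',x)\le24\kappa,$$

so $\tau_h\le2^{16}\kappa$. Lemma 3 for the descent run now gives

$$\kappa^2\|\xi\|^2_{X_h}\le10\cdot2^{16}\kappa^3\eta\,\big(F(x)-F(y)\big)\le F(x)-F(y).$$

The member is therefore served. □

**Theorem 1** *Each round of MMU makes $O(\sqrt\kappa\log(2\kappa))$ calls. Let $\nu_h$ be the number of the first $N$ rounds in which the proposal of base algorithm $h$ is not $\kappa$-valid. Then, for every $h$,*

$$F(x_N)-F^*\le(2\kappa)^{-(N/4-\log_2k-\nu_h)}\,\big(F(x_0)-F^*\big).\tag{8}$$

PROOF. A round makes at most $2T+4$ calls. By Lemma 4, it multiplies the total weight by at most $5/6$. If $w_h$ is halved $H$ times in $N$ rounds, then $2^{-H}/k\le(5/6)^N$. Hence $H\ge N/4-\log_2k$.

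At least $H-\nu_h$ of these halvings occur in rounds where the proposal of $h$ is valid. In such a round $h$ cannot be refuted, so it is served. By (4),

$$F(x_t)-F^*\le F(y)-F^*\le\frac{F(x)-F(y)}{2\kappa}\le\frac{F(x_{t-1})-F^*}{2\kappa}.$$

No round increases $F$, and (8) follows. □

Taking $\nu_h=0$ and $N=\lceil4\log_2k+4\log(1/\varepsilon)/\log(2\kappa)\rceil$ gives the bound for a fixed pool.

**Corollary 1** *Let $0<\varepsilon<1$. If one of $k$ given positive definite matrices is $\kappa$-valid, then MMU finds $x$ with $F(x)-F^*\le\varepsilon(F(x_0)-F^*)$ using*

$$O\big(\sqrt\kappa\,(\log(2\kappa)\log(2k)+\log(1/\varepsilon))\big)$$

*calls.*

If $\kappa$ is unknown, run the algorithm with the guesses $1,4,16,\dots$, each for its own number of rounds, and keep the best point. The costs grow geometrically, so this point is $\varepsilon$-accurate after the same order of calls.

Because the dependence on $k$ is logarithmic, we can afford to add combinations of the base algorithms to the pool.

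**Corollary 2** *Let $B_1,\dots,B_n$ be given positive semidefinite matrices, and let $s\ge1$ and $\rho\ge2$ be given. Suppose that $\sum_jc_jB_j$ or its inverse is $\kappa$-valid, for some $c$ with at most $s$ nonzero entries, all in $[1/\rho,\rho]$. Then the bound of Corollary 1 holds with $\log(2k)$ replaced by $s\log(2n\log_2\rho)$.*

PROOF. Take all positive definite combinations of at most $s$ of the $B_j$ whose coefficients are powers of two in $[1/(2\rho),2\rho]$. Add their inverses. This pool has at most $2\big(1+n(2\log_2\rho+3)\big)^s$ members. Round the $c_j$ down if the sum is valid, and up if its inverse is valid. The resulting member is $2\kappa$-valid. □

The case $s=1$ shows that step sizes known only within a factor $\rho$ cost only $\log\log\rho$ in addition to $\log k$.

## 3. META OPTIMIZATION FOR PORTFOLIO SELECTION

Consider $d$ stocks over $m$ days, with price relatives $r_1,\dots,r_m\in[r_{\min},r_{\max}]^d$ and $r_{\min}>0$. As in [6], put $\bar u=r_{\max}/r_{\min}$. We apply MMU to the batch problem of finding the best constant rebalanced portfolio, when log-wealth and its gradient are available only through an evaluator.

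Let $\ell(z)=-\log z$ on $[r_{\min},r_{\max}]$. Extend $\ell$ to a twice continuously differentiable function on $\mathbb R$ whose second derivative is constant on each side of this interval. Set

$$\phi(x)=\frac1m\sum_{t=1}^m\ell(r_t^Tx),\qquad S=\frac1m\sum_{t=1}^mr_tr_t^T .$$

On the simplex, $-\phi$ is exactly the average log-wealth. Let $R$ be the indicator of the simplex plus any known finite convex penalty. One example is a commission $c\|x-x_{\rm old}\|_1$ for leaving the current position.

The base algorithms are $k$ competing risk models, that is, positive definite guesses $C_1,\dots,C_k$ for $S$.

**Corollary 3** *If $C_h/\kappa_0\preceq S\preceq C_h$ for some unknown $h$, then MMU reduces the gap in penalized log-wealth by a factor $\varepsilon$ with*

$$O\big(\bar u\sqrt{\kappa_0}\,(\log(2\bar u\kappa_0)\log(2k)+\log(1/\varepsilon))\big)$$

*calls.*

PROOF. Everywhere, $S/r_{\max}^2\preceq\nabla^2\phi\preceq S/r_{\min}^2$. Thus $P_h=r_{\min}^2C_h^{-1}$ is $\bar u^2\kappa_0$-valid, and Corollary 1 applies. □

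Corollary 2 likewise covers risk models made of a fixed positive definite matrix and $s$ unknown factors from a list of $n$. The number of calls is then logarithmic in $n$, although there are at least $\binom ns$ such models.

## 4. LOWER BOUNDS

A deterministic method in this section may know the pool and $\kappa$, query arbitrary points, and perform unlimited computation. We take $R=0$ and $x_0=0$, and we treat the output as one further query. Write $a_+=\max(a,0)$.

### 4.1 A Wall that Reveals One Coordinate at a Time

**Lemma 5** *Let $M\ge2$, $z\in\mathbb R^M$ and $\sigma=\sum_jz_j$. Let the indices in a set $J$ carry slopes $\alpha_j\in[4,8]$. Suppose some $j^\circ\in J$ satisfies $|z_{j^\circ}|\ge|z_j|$ for all $j\notin J$. Let $\omega\ge0$ minimize*

$$2M^2\sum_{j\in J}(\alpha_j|z_j|-\omega)_+^2+\frac1{2M}(M\omega-\sigma)_+^2 .$$

*Then $\omega\ge3\|z\|_\infty$. Moreover, $\alpha|z_j|\le\omega$ whenever $j\notin J$ and $0\le\alpha\le\alpha_{j^\circ}-4/M$.*

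PROOF. Put $\zeta=\|z\|_\infty$ and $o=\max_{j\in J}(\alpha_j|z_j|-\omega)_+$. The maximum $\zeta$ is attained in $J$, so $4\zeta\le\omega+o$. The derivative in $\omega$ is nonnegative at the minimizer, which gives

$$4M^2o\le(M\omega-\sigma)_+\le M(\omega+\zeta)\le\tfrac54M\omega+\tfrac14Mo .$$

Hence $o\le\omega/(3M)$, and therefore $\omega\ge3\zeta$.

Suppose that $\alpha|z_j|>\omega$ for some $j$ and $\alpha$ as in the statement. Then $|z_j|>\omega/8$, and

$$o\ge\alpha_{j^\circ}|z_j|-\omega>\frac4M|z_j|>\frac{\omega}{2M}.$$

This contradicts $o\le\omega/(3M)$. □

### 4.2 Strongly Convex Objectives

**Theorem 2** *There is an absolute constant $c>0$ with the following property. For all sufficiently large $\kappa$ and all $\kappa\le k\le2^{\kappa^{1/4}}$, there is a pool of $k$ diagonal matrices such that every deterministic method making fewer than*

$$c\,\sqrt\kappa\,\frac{\log k}{\log\kappa}$$

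*calls fails on some $\phi$. That is, a member of the pool is $\kappa$-valid for $\phi$, and the output $x$ satisfies $\phi(x)-\phi^*\ge\frac12(\phi(0)-\phi^*)$.*

PROOF. Set

$$M=\big\lfloor\sqrt{\kappa/260}\big\rfloor,\qquad n=\min\big\{\lfloor\log k/\log M\rfloor,\ \lfloor\sqrt M/2\rfloor\big\}.$$

Then $n(M-1)=\Omega(\sqrt\kappa\log k/\log\kappa)$. We show that fewer than $n(M-1)$ calls do not suffice.

*The pool.* Split the space into coordinate subspaces $E_{ij}$ of dimension $nM$, for $i\le n$ and $j\le M$. We call $i$ the block and $j$ the group. For $h\in\{1,\dots,M\}^n$, let $P_h^{-1}$ equal $3$ on each $E_{i,h_i}$ and $260M^2$ on all other subspaces. There are $M^n\le k$ such matrices, and we repeat members to reach $k$.

*The functions.* An instance consists of an index $h$, unit vectors $u_{ij}\in E_{ij}$, and slopes $\alpha_{ij}\in[4,8]$ for $j\ne h_i$. Write

$$z_{ij}=\langle u_{ij},x\rangle,\qquad\sigma_i=\sum_jz_{ij},\qquad u_i=u_{i,h_i}.$$

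Let $\phi(x)=\min_{s,\omega\in\mathbb R^n_+}\Phi(x;s,\omega)$, where

$$\begin{aligned}\Phi={}&\frac12\Big|x-\sum_is_iu_i\Big|^2+\frac{|s|^2}{2M^2}-\sigma_1+\frac1{2M}\sum_{i=2}^n(s_{i-1}-\sigma_i)_+^2\\&+\sum_{i=1}^n\Big[2M^2\sum_{j\ne h_i}(\alpha_{ij}|z_{ij}|-\omega_i)_+^2+\frac1{2M}(M\omega_i+s_i-\sigma_i)_+^2\Big].\end{aligned}$$

The function $\Phi$ is jointly convex, and it is coercive in $(s,\omega)$.

*Validity.* Let $\Pi$ be the projection onto the subspaces $E_{ij}$ with $j\ne h_i$. We have $|\nabla\sigma_i|^2=M$, and different blocks are orthogonal. For fixed $(s,\omega)$, the function $\Phi$ is therefore continuously differentiable in $x$, with curvature at most

$$3I+256M^2\Pi\preceq P_h^{-1}.$$

Fixing a minimizer $(s,\omega)$ at $x$ gives a smooth upper bound on the convex function $\phi$ that is tight at $x$. Hence $\phi$ is differentiable, $\nabla\phi=\nabla_x\Phi$ at any minimizer, and the upper bound in (2) holds.

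For the lower bound, put $H=I-(1+M^{-2})^{-1}\sum_iu_iu_i^T$. Completing the square in $s$ shows that the first two terms of $\Phi$ equal $\frac12x^THx$ plus a jointly convex quadratic. Thus $\phi-\frac12x^THx$ is convex. Since

$$H\succeq\Pi+\frac{I-\Pi}{2M^2}\succeq\frac{P_h^{-1}}{260M^2},$$

the matrix $P_h$ is $\kappa$-valid.

*The adversary.* Group the queries into $n$ phases of $M-1$ queries each. Before phase $i$, choose each $u_{ij}\in E_{ij}$ orthogonal to all earlier queries. The dimension of $E_{ij}$ permits this.

At the $a$-th query of phase $i$, select the group $j$ with the largest $|z_{ij}|$ among those that have no slope yet. Give it the slope $8-4a/M$. At the end of the phase one group remains, and it becomes $h_i$.

To answer the query, form a truncated version of $\Phi$:

- Fix $s_i=\dots=s_n=0$ and $\omega_{i+1}=\dots=\omega_n=0$.
- Delete all positive-part terms that involve later blocks.
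- Delete the terms $(\alpha_{ij}|z_{ij}|-\omega_i)_+^2$ whose slopes are not yet assigned.

The truncated function depends only on choices already made. Minimize it over the remaining variables, and return its value and its gradient in $x$.

We claim that this minimizer also minimizes the final $\Phi$ at the queried point. The variable $\omega_i$ solves the problem in Lemma 5. Slopes assigned later are smaller than the current one by at least $4/M$. Hence the deleted terms of block $i$ vanish, together with their gradients.

For later blocks, all $z_{i'j}$ are zero. Their deleted terms also vanish with their gradients, and the derivatives of $\Phi$ in $s_{i'}$ and $\omega_{i'}$ are zero. Finally, put $\zeta=\max_j|z_{ij}|$. Lemma 5 gives $\omega_i\ge3\zeta$, so

$$\frac{\partial\Phi}{\partial s_i}=-z_{i,h_i}+\frac{(M\omega_i-\sigma_i)_+}M\ge-\zeta+2\zeta\ge0 .$$

The optimality conditions therefore hold for the full convex problem, which proves the claim. All answers agree with the final $\phi$. At each of the first $n(M-1)$ queries, some minimizer has $s_n=0$.

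*The gap.* At such a query, put $x'=x-\sum_is_iu_i$ and $\beta_i=\sigma_i-s_i$. Then $|x'|^2\ge\sum_i\beta_i^2/M$. Dropping nonnegative terms gives

$$\phi(x)\ge\Big(\frac{\beta_1^2}{2M}-\beta_1\Big)-s_1+\sum_{i=2}^n\frac{\beta_i^2+(s_{i-1}-s_i-\beta_i)_+^2}{2M}.$$

The first bracket is at least $-M/2$. The $i$-th summand is at least $(s_{i-1}-s_i)_+^2/(4M)$. Since $s_n=0$, the Cauchy–Schwarz inequality shows that $-s_1$ plus the sum is at least $-M(n-1)$. Thus $\phi(x)\ge-Mn$.

On the other hand, take $x=\lambda\sum_iu_i$, all $s_i=\lambda$, and $\omega=0$, with $\lambda=M^2/n$. This gives

$$\phi^*\le-\frac{M^2}{2n}\le-2Mn .$$

Since $\phi(0)=0$, every one of these queries retains at least half of the initial gap. □

The other term in Corollary 1, $\sqrt\kappa\log(1/\varepsilon)$, is necessary in high dimension already for $k=1$ [13].

### 4.3 Objectives without Strong Convexity

**Theorem 3** *For every $k\ge2$ there is a pool of $k$ diagonal matrices on $\mathbb R^k$ such that every deterministic method making at most $k-2$ calls has $\phi(x)-\phi^*\ge2/5$ on some convex $\phi$ with the following property. For some $h$, the upper bound in (2) holds for $P_h$, and a minimizer satisfies $\|x^*\|_{P_h^{-1}}=2$.*

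A method that knows $h$ achieves a smaller error with a constant number of calls.

PROOF. Put $M=k$ and $\sigma=\sum_jx_j$. Let $P_h^{-1}$ equal $4$ in coordinate $h$ and $260M^3$ elsewhere. Define

$$\phi(x)=\frac12(\sigma-1)^2+M\min_{\omega\ge0}\Big[2M^2\sum_{j\ne h}(\alpha_j|x_j|-\omega)_+^2+\frac1{2M}(M\omega-\sigma)_+^2\Big].$$

This function is convex and nonnegative, and it vanishes at $e_h$. With $\Pi=I-e_he_h^T$, its curvature is at most

$$2\,\mathbf 1\mathbf 1^T+256M^3\Pi\preceq4e_he_h^T+(4M+256M^3)\Pi\preceq P_h^{-1}.$$

Assign the slopes as in one phase of the previous proof. By Lemma 5, the answers to the first $k-1$ queries agree with the final $\phi$. At each of them, $M\omega-\sigma\ge2M\|x\|_\infty\ge2|\sigma|$. Hence

$$\phi(x)\ge\tfrac12(\sigma-1)^2+2\sigma^2\ge\tfrac25 .\qquad\square$$

The members of this pool differ by a factor of only $O(k^3)$. Allowing logarithms of such ratios in a bound therefore does not remove the linear cost.

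## 5. CONCLUSIONS

For strongly convex objectives, a meta algorithm can match the accelerated rate of the best of $k$ preconditioned gradient methods with an additive gradient cost that is logarithmic in $k$. For deterministic methods, this cost is optimal up to a factor $O(\log^2\kappa)$ in the range of Theorem 2. Without strong convexity, the cost becomes linear in $k$ on some pools.

The results have limits. The base algorithms must be described by positive definite matrices, which is more restrictive than the arbitrary iterates allowed in [6]. Values and gradients must be exact. We count calls only: computing the median and the probe takes time at least linear in $k$, and we report no experiments. It remains open to close the $\log^2\kappa$ gap, to extend the lower bounds to randomized methods, and to find a comparable median for non-quadratic mirror maps such as the entropy.
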